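# Gradient Dominance in Linear Quadratic Control Requires a Lyapunov Equation: A Classification of Time Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy optimization for the Linear Quadratic Regulator (LQR) is gradient dominated in continuous time, in discrete time, and under multiplicative white noise. We determine all time models with this property. Our framework also contains fractional-order dynamics, delays, colored noise, finite horizons and random switching. We prove that a time model is gradient dominated for every plant if and only if its state covariance solves a generalized Lyapunov equation. Every other time model has an open set of two-input instances with a strict spurious local minimum, despite full state feedback and positive definite weights. Under a simple moment condition there are exponentially many spurious local minima, and the best cost reachable by descent cannot be computed in polynomial time unless P = NP.

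## 1 Introduction

Policy optimization treats the LQR as the minimization of a nonconvex cost $J(K)$ over feedback gains. Its success rests on *gradient dominance*,

$$\mu\,(J(K)-J^\star)\le\|\nabla J(K)\|_F^2,\tag{1}$$

which is known in discrete time [2], in continuous time [3], and under multiplicative noise [4]. Watanabe and Zheng [1] gave one proof for the first two settings by writing both Lyapunov equations with a single operator. Their motivating question was which parts of (1) belong to the LQR itself and which depend on the model of time.

A full answer needs a converse, but the general results available are sufficient conditions, such as closure under policy improvement [5] and convex lifting [6]. For domain randomization and gain scheduling, (1) is known under additional hypotheses [7, 8, 9]. Spurious minima and hardness are known for output feedback, where part of the state is hidden [10, 11, 12]. These results leave open whether a time model without a Lyapunov equation could be benign for some other reason.

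**Our contributions.** We show that this cannot happen.

First, we describe a time model by a Hilbert space of signals and finitely many bounded operators, and we classify all such models (Theorem 1). Gradient dominance, absence of spurious stationary points, absence of spurious local minima, and the existence of a Lyapunov equation are equivalent. They can be tested by two operator identities. Table 1 lists some consequences.

Second, we quantify the failure (Theorem 2). Unless certain moment sequences satisfy a second-order recurrence, the landscape can encode all cuts of a graph as local minima. This applies to every fractional order $\alpha\in(1/2,1)$, however close to one.

The sufficiency part of Theorem 1 uses the standard cost-difference argument [2, 4]. To our knowledge, the necessity part and Theorem 2 are new. Our counterexamples use a control input to store information, an idea that goes back to Witsenhausen [13]. A conceptual precedent for the classification is Strotz's characterization of time-consistent discounting [14].

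| Time model | Closed loop | $e$ | Lags $L_j$ | Gradient dominated |
|---|---|---|---|---|
| Discrete | $x_{t+1}=Mx_t$ | impulse | unit delay | yes |
| Continuous | $\dot x=(M-I)x$ | $\exp(-t)$ | $1/(s+1)$ | yes |
| Itô | $dx=(M_1-I)x\,dt+M_2x\,dw$ | $\exp(-t)$ | convolution with $e$ in $dt$ and in $dw$ | yes |
| Switching | $x_{t+1}=M_{\iota_t}x_t$ | impulse | $(L_ja)_{t+1}=1_{\{\iota_t=j\}}a_t$ | iff $\iota_t$ is i.i.d. |
| Frequency weight (colored noise) | $x_{t+1}=Mx_t$ | $1\in L^2(\text{weight})$ | $\exp(i\theta)$ | iff the weight is flat |
| Delay | $\dot x=(M_1-I)x+M_2x(t-1)$ | $\exp(-t)$ | $1/(s+1)$, $\exp(-s)/(s+1)$ | no |
| Fractional, $\frac12<\alpha<1$ | $D^\alpha x=(M-I)x$ | $E_\alpha(-t^\alpha)$ | $1/(s^\alpha+1)$ | no |
| Finite horizon | $\dot x=Mx$ on $[0,1]$ | $1$ | $\int_0^t$ | no |

*Table 1: In each row one constant gain is optimized and all plant matrices are free. The shifts by $I$ can be absorbed into the plant. $E_\alpha$ is the Mittag-Leffler function.*

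**Notation and paper organization.** We write $\langle\cdot,\cdot\rangle$ for Hilbert and trace inner products, $L^*$ for an adjoint, and $P_E$ for the orthogonal projection onto $E$. Section 2 formulates the problem and Section 3 states the results. Sections 4 and 5 prove them, and Section 6 concludes. Two technical lemmas are proved in the appendix.

## 2 Problem formulation

### 2.1 Time models

**Definition 1.** A *time model* consists of a real Hilbert space $\mathcal H$ of scalar signals, a unit vector $e\in\mathcal H$, and bounded operators $L_1,\dots,L_d$ on $\mathcal H$, called *lags*. The vectors $L_{j_k}\cdots L_{j_1}e$, $k\ge0$, must span a dense subspace.

In examples, we rescale the inner product so that $\|e\|=1$ and restrict $\mathcal H$ to this closed span. A plant with $n$ states and $m$ inputs is the equation

$$x=e\,x_0+\sum_{j=1}^dL_j(A_jx+B_ju).\tag{2}$$

The initial state is $x_0=W_0\zeta$, where $\zeta\in\mathbb R^r$ has identity covariance, and we put $W=W_0W_0^{\mathsf T}$. Each coordinate of $x$ or $u$ is linear in $\zeta$, so we regard it as an element of $\mathcal H^r$. We call the $r$ components *channels*. Lags act on each channel separately, and signals may be padded with zero channels. For $a\in\mathcal H$ and $f\in\mathbb R^r$, we write $af\in\mathcal H^r$.

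### 2.2 LQR policy optimization

Let $u=Kx$ and $M_j=A_j+B_jK$. The set of admissible gains is the open set

$$\mathcal K=\Big\{K: I-\sum_jM_j\otimes L_j\text{ is invertible}\Big\}.$$

For $K\in\mathcal K$, let $X_K$ be the Gram matrix of the coordinates of $x$. It is linear in $W$ and analytic in $(A_j,B_j,K)$. We consider

$$J^\star=\inf_{K\in\mathcal K}J(K),\qquad J(K)=\langle Q+K^{\mathsf T}RK,\,X_K\rangle .$$

In the first two rows of Table 1, $\mathcal K$ is the set of stabilizing gains and $J$ is the usual cost, up to a constant factor.

**Assumption 1.** $Q\succ0$, $R\succ0$ and $W\succ0$.

An *instance* is a choice of dimensions and data $(A_j,B_j,Q,R,W)$ satisfying Assumption 1. None of the failures below is therefore caused by missing excitation or observability.

## 3 Classification of gradient-dominated time models

### 3.1 The classification

Define

$$c_j=\langle L_je,e\rangle,\qquad V_j=L_j-c_jI,\qquad \Sigma_{ij}=\langle V_ie,V_je\rangle .$$

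Note that $\Sigma\succeq0$.

**Theorem 1 (Classification).** *For every time model, the following are equivalent.*

1. *For all $i,j$,*
$$V_j^*e=0,\qquad V_i^*V_j=\Sigma_{ij}I.\tag{3}$$
2. *For every instance and every $K\in\mathcal K$, with $M_0=I-\sum_{j\ge1}c_jM_j$,*
$$M_0X_KM_0^{\mathsf T}-\sum_{i,j\ge1}\Sigma_{ij}M_iX_KM_j^{\mathsf T}=W.\tag{4}$$
3. *For every instance and every compact subset of $\mathcal K$, inequality (1) holds on that subset with some $\mu>0$.*
4. *For every instance, every stationary point is globally optimal.*
5. *For every instance with two inputs, every local minimum is globally optimal.*

*If these statements fail, a nonempty open set of two-input instances has a local minimum that has positive definite Hessian and is not globally optimal.*

In our counterexamples, the spurious minimum and the gain that beats it both have closed loops arbitrarily close to strictly triangular ones. Both gains are thus stabilizing in the customary sense for the infinite-horizon models of Table 1.

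**Corollary 1 (One lag).** *If $d=1$ and the model is gradient dominated, then after an affine change of $M$ and a rescaling of $W$, the matrix $X=X_K$ solves one of*

$$MX+XM^{\mathsf T}+W=0,\qquad MXM^{\mathsf T}-X+W=0,\qquad X-MXM^{\mathsf T}+W=0,$$

*or one of the static equations $X=W$ and $MXM^{\mathsf T}=W$.*

*Proof.* With $g=\Sigma-c^2$, equation (4) reads $X-c(MX+XM^{\mathsf T})-gMXM^{\mathsf T}=W$. If $g=0$, it is $X=W$ or the first equation for $cM-I/2$. Otherwise its left side is

$$(\Sigma/g)X-g(M+cI/g)X(M+cI/g)^{\mathsf T},$$

which gives the remaining cases. ∎

With one lag, the two settings of [1] are therefore the only dynamic ones, apart from discrete time run backward.

**Remark 1 (Hidden convexity).** An extended convex lifting makes every non-degenerate stationary point globally optimal [6]. By Theorem 1, a model without the Lyapunov equation (4) has instances for which no such lifting covers all admissible gains.

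### 3.2 Many local minima and hardness

**Assumption 2.** For some $b\in\mathbb R^d$, the moments $m_k=\langle L^ke,e\rangle$ of $L=\sum_jb_jL_j$ satisfy no nontrivial recurrence $a_0m_k+a_1m_{k+1}+a_2m_{k+2}=0$, $k\ge0$.

This holds whenever $\sum_km_kz^k$ is not rational. Under (3), by contrast, the moments form a geometric sequence.

Let $\mathcal D(K_0)$ be the path component of $K_0$ in the sublevel set $\{J\le J(K_0)\}$. Put

$$J^\downarrow(K_0)=\inf_{\mathcal D(K_0)}J.$$

This is the best cost reachable from $K_0$ along a path that never exceeds the initial cost. For the standard LQR it equals $J^\star$.

**Theorem 2 (Landscapes that encode cuts).** *Suppose Assumption 2 holds. For every graph with $N$ vertices, $N$ sufficiently large, there are an instance with $O(N)$ states and $2N$ inputs, a gain $K_0$, and numbers $J_0$ and $\gamma\ge1/\mathrm{poly}(N)$ such that:*

1. *$\mathcal D(K_0)$ contains distinct local minima $K_S$, indexed by $S\in\{\pm1\}^N$, with*
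$$|J(K_S)-J_0+\gamma\,\mathrm{cut}(S)|\le\gamma/4;$$
2. *$J^\downarrow(K_0)=\min_SJ(K_S)$.*

*Unless P = NP, no algorithm for this fixed time model computes $J^\downarrow(K_0)$ within $\epsilon$ in time polynomial in $1/\epsilon$ and the size of the rational data.*

Taking the graph to be a path gives at least $2^N-2$ spurious local minima.

### 3.3 Discussions and examples

**Example 1 (The known models).** In discrete time, (3) holds with $c=0$ and $\Sigma=1$. In continuous time, $V$ has transfer function $\frac12\frac{1-s}{1+s}$, so (3) holds with $c=\frac12$ and $\Sigma=\frac14$. In the Itô model, (4) is the usual second-moment equation, with $c=(\frac12,0)$ and $\Sigma=\mathrm{diag}(\frac14,\frac12)$.

**Example 2 (Frequency responses must be circles).** Suppose $\mathcal H\subset L^2(\nu)$ for a probability measure $\nu$, with $e=1$, and $L_j$ multiplies by $\hat L_j$. By (3),

$$\int|\hat L_j-c_j|^{2k}d\nu=\Sigma_{jj}^k,\qquad k=1,2.$$

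Hence $|\hat L_j-c_j|$ is constant almost everywhere. Circular frequency curves, familiar from the generalized KYP lemma [15], are therefore necessary. This excludes the delay and fractional models. For a weight function on the unit circle, it forces $c=0$. Then $V^*e=0$ makes all nonconstant Fourier coefficients vanish, so the weight is flat.

**Example 3 (Switching).** Here $c=0$, distinct words applied to $e$ are orthogonal, and

$$\|L_{j_k}\cdots L_{j_1}e\|^2=\Pr(\iota_0=j_1,\dots,\iota_{k-1}=j_k).$$

So (3) holds exactly when the modes are i.i.d. This settles Markov switching, periodic switching and domain randomization with a common gain. It is consistent with [7, 8], which assume that the plants are close to one another.

**Example 4 (Assumption 2).** In each of the following cases, $\sum_km_kz^k$ is not rational.

- For the fractional model, it is proportional to $\int_0^\infty E_\alpha(-(1-z)t^\alpha)E_\alpha(-t^\alpha)\,dt$. Since $E_\alpha(-t^\alpha)\asymp(1+t)^{-\alpha}$, this grows like the non-integer power $(1-z)^{1-1/\alpha}$ as $z\uparrow1$.
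- For the finite horizon, $m_k=1/(k+1)!$.
- For a cost limited to the band $|\theta|\le\theta_0<\pi$, the moments $\sin(k\theta_0)/(k\theta_0)$ tend to zero, but not exponentially.

## 4 Proof of Theorem 1

The implications $3\Rightarrow4\Rightarrow5$ are immediate. We prove $1\Rightarrow2\Rightarrow3$ in Section 4.1. The rest of the section constructs the counterexample when (3) fails.

### 4.1 A Lyapunov equation gives gradient dominance

The closed loop can be written as $M_0x=ex_0+\sum_jV_jM_jx$. Taking Gram matrices and using (3) gives (4).

Now assume (4). Since $M_0X_KM_0^{\mathsf T}\succeq W\succ0$, the matrix $M_0$ is invertible and $X_K\succ0$. The operator on the left of (4) has the inverse $W\mapsto X_K$, which preserves positive semidefiniteness. Its adjoint equation

$$M_0^{\mathsf T}PM_0-\sum_{i,j}\Sigma_{ij}M_i^{\mathsf T}PM_j=Q+K^{\mathsf T}RK$$

therefore has a solution $P\succeq0$. Put $F_j=[A_j\ B_j]$, $F_0=[I\ 0]-\sum_jc_jF_j$, and

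$$H=\mathrm{diag}(Q,R)+\sum_{i,j}\Sigma_{ij}F_i^{\mathsf T}PF_j-F_0^{\mathsf T}PF_0 .$$

The quadratic form $H$ vanishes on the graph of $K$. For any $K'=K+\Delta\in\mathcal K$, equation (4) gives

$$J(K')-\langle P,W\rangle=\big\langle H,\,[I;K']X_{K'}[I;K']^{\mathsf T}\big\rangle .$$

With $Y=H_{ux}+H_{uu}K$, it follows that

$$J(K')-J(K)=2\langle Y,\Delta X_{K'}\rangle+\langle H_{uu},\Delta X_{K'}\Delta^{\mathsf T}\rangle.\tag{5}$$

Suppose $K$ is stationary. Then $\nabla J(K)=2YX_K=0$, so $Y=0$ and the graph of $K$ lies in $\ker H$. This graph is complementary to $\ker F_0$ because $M_0$ is invertible, and $H$ is positive definite on $\ker F_0$. Hence $H_{uu}\succ0$. By (5), $K$ is the unique global minimizer and its Hessian is positive definite.

Thus (1) holds near the minimizer, if one exists. At every other admissible gain, $\|\nabla J\|_F^2/(J-J^\star)$ is positive and continuous. Compactness gives statement 3.

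### 4.2 Two key lemmas

We build counterexamples from uncontrolled signal generators.

**Definition 2.** *Sources* are the subspaces of $\mathcal H^r$ generated by the following rules. The space $\{0\}$ is a source. If $E$ is a source, then so is $E+\mathrm{span}(ef+L_jg)$ for any $f\in\mathbb R^r$, $g\in E$ and $j$.

Keeping only the linearly independent additions gives a basis of $E$. This basis is the state trajectory of an uncontrolled, strictly triangular system of the form (2). The elements of $E$ are exactly the signals that a static gain can read from that system.

**Lemma 1.** *If (3) fails, there are a source $E$, a signal $\sigma\in E$, and indices $i,j$ such that $\eta=L_j^*\sigma$ satisfies $(I-P_E)\eta\not\perp L_iE$.*

Fix these $\sigma,\eta,i,j$. For any source $E$, define

$$\eta_E=(I-P_E)\eta,\qquad T_E:E\to E^\perp,\quad T_Eg=(I-P_E)L_ig,$$

$$h(E)=\|T_E\|,\qquad\beta(E)=\|T_E^*\eta_E\|,\qquad\tau(E)=\|P_{\operatorname{ran}T_E}\,\eta_E\|.$$

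We always have $\beta(E)\le h(E)\tau(E)$. In the construction below, $\beta$ measures the benefit of a small change of gain, and $\tau$ the benefit of a large one.

**Lemma 2.** *If (3) fails, there are sources $E\ni\sigma$ and $E'$ with $\beta(E)<h(E')\,\tau(E)$.*

### 4.3 Construction of a spurious local minimum

Take $E,E'$ from Lemma 2, and write $\beta=\beta(E)$, $\tau=\tau(E)$ and $h'=h(E')$. Choose $\ell>0$ with

$$\ell\beta<h',\qquad\ell\tau>1.\tag{6}$$

Place $E$ and $E'$ on disjoint sets of channels, and let $f$ be the unit vector of one further channel. Choose a unit vector $g'\in E'$ with $\|T_{E'}g'\|=h'$, and a number $\omega>\ell^2\|L_j\|^2\|\eta_E\|^2$.

The plant consists of the two sources and two scalar states, driven by scalar inputs $u$ and $v$:

$$y=L_i(v+g'),\qquad\xi=\sqrt\omega\,ef+L_ju.$$

The signals $g'$, $\sigma$ and $P_E\eta$ are linear functions of the source states. The stage cost $u^2+v^2-2\ell(\xi\sigma-u\,P_E\eta)$ is therefore a quadratic form in the states and inputs. Since $\langle\xi,\sigma\rangle=\langle u,\eta\rangle$, the total cost is

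$$\hat J(K)=\|u\|^2+\|v\|^2-2\ell\langle u,\eta_E\rangle .$$

**The gain $K=0$ is a nondegenerate local minimum.** Write a general gain as

$$u=a+a'+k_1y+k_2\xi,\qquad v=g+g''+k_3y+k_4\xi,$$

with $a,g\in E$ and $a',g''\in E'$. Let $u_1,v_1$ be the parts of the inputs that are of first order in $K$. Then

$$u_1=a+(a'+k_1L_ig')+k_2\sqrt\omega\,ef .$$

The three terms occupy different channels. Consequently

$$\langle u_1,\eta_E\rangle=0,\qquad\|u_1\|^2\ge\|a\|^2+h'^2k_1^2+\omega k_2^2,$$

and similarly $\|v_1\|^2\ge\|g\|^2$. In particular, $\nabla\hat J(0)=0$. The second-order part of $\hat J$ is

$$\|u_1\|^2+\|v_1\|^2-2\ell k_1\langle L_ig,\eta_E\rangle-2\ell k_2\langle L_ja,\eta_E\rangle .$$

We have $|\langle L_ig,\eta_E\rangle|\le\beta\|g\|$. By (6) and the choice of $\omega$, this form is at least a positive multiple of $\|u_1\|^2+\|v_1\|^2$. The state signals at $K=0$ are linearly independent because $h'>0$. So the form is positive definite in $K$.

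**It is not a global minimum.** Choose $g_0\in E$ with $T_Eg_0=P_{\operatorname{ran}T_E}\,\eta_E$. For $\varepsilon>0$, take the static feedback

$$v=-g'+\varepsilon g_0,\qquad u=(\ell/\varepsilon)\,y-\ell P_EL_ig_0.$$

This cancels the signal driving $y$ and uses $y$ as memory. The closed loop is strictly triangular, so the gain is admissible. We obtain $y=\varepsilon L_ig_0$ and $u=\ell T_Eg_0$. For small $\varepsilon$, (6) gives

$$\hat J=1+\varepsilon^2\|g_0\|^2-\ell^2\tau^2<0=\hat J(0).$$

**Enforcing Assumption 1.** By Lemma A.1, $\hat J+q\operatorname{Tr}X_K$ is an LQR cost with $Q,R\succ0$, up to a constant and a translation of $K$. A nondegenerate local minimum persists under small changes of the data, by the implicit function theorem. So does the strict inequality above. Taking $q>0$ small and then perturbing $W$ to be positive definite gives the required open set of instances.

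It remains to prove the two lemmas.

### 4.4 Proof of Lemma 1

Given indices $j_1,\dots,j_p$, let $f_0,\dots,f_p$ be the standard basis of $\mathbb R^{p+1}$. Set

$$s_0=ef_0,\qquad s_k=ef_k+V_{j_k}s_{k-1}.$$

Their span is a source, which we call a *chain*. We claim that if every chain is invariant under every $L_i^*$, then (3) holds.

For $p=0$, invariance gives $V_i^*e\in\mathrm{span}(e)$. Since $\langle V_i^*e,e\rangle=0$, we get $V_i^*e=0$. Therefore $\langle s_k,ef_l\rangle=\delta_{kl}$, and every $z$ in a chain equals $\sum_k\langle z,ef_k\rangle s_k$. Applying this to $z=V_i^*s_p$ yields

$$V_i^*s_p=\sum_{k<p}\langle V_{j_p}\cdots V_{j_{k+1}}e,\,V_ie\rangle\,s_k.\tag{7}$$

For $p=1$, this gives $V_i^*V_je=\Sigma_{ij}e$. Together with $V_j^*e=0$, it shows that the terms with $k<p-1$ in (7) vanish. Channel $0$ of (7) now reads

$$V_i^*V_{j_p}a=\Sigma_{ij_p}a,\qquad a=V_{j_{p-1}}\cdots V_{j_1}e .$$

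Such vectors $a$ span a dense subspace, which proves the claim.

If (3) fails, we therefore have a chain $E_0$, a signal $\sigma\in E_0$, and an index $j$ with $\eta=L_j^*\sigma\notin E_0$. The spaces $E_{k+1}=E_k+\sum_iL_iE_k$ are sources. Their union contains every $ef_l$ and is invariant under the lags, so it is dense. Hence $P_{E_k}\eta\to\eta$, and $P_{E_{k+1}}\eta\ne P_{E_k}\eta$ for some $k$. For this $k$, the vector $(I-P_{E_k})\eta$ is not orthogonal to some $L_iE_k$. ∎

### 4.5 Proof of Lemma 2

Suppose instead that

$$\beta(E)\ge h(E')\tau(E)\quad\text{for all sources }E\ni\sigma\text{ and }E'.\tag{8}$$

Take $E$ from Lemma 1, and write $h=h(E)>0$, $\tau=\tau(E)>0$ and $V=V_i$. By (8), $\beta(E)=h\tau$. So the unit vector $w=P_{\operatorname{ran}T_E}\,\eta_E/\tau$ is a top singular vector of $T_E$. That is, for some unit $g\in E$,

$$T_Eg=hw,\qquad T_E^*w=hg .$$

We add a state that carries $w$, corrupted by an independent initial condition. Let $f$ be the unit vector of a new channel. For $a\in(0,1)$, put

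$$s=\sqrt a\,w+\sqrt{1-a}\,ef,\qquad w_a=\sqrt{1-a}\,w-\sqrt a\,ef,\qquad E_a=E+\mathrm{span}(s).$$

The space $E_a$ is a source because $hw-L_ig\in E$. The vectors $s,w_a$ are orthonormal and orthogonal to $E$. Writing $T_a=T_{E_a}$ and $\eta_a=\eta_{E_a}$, we find

$$T_ag=h\sqrt{1-a}\,w_a,\qquad\eta_a=\eta_E-\sqrt a\,\tau s,\qquad\langle\eta_a,w_a\rangle=\sqrt{1-a}\,\tau .$$

In particular, $w_a\in\operatorname{ran}T_a$ and $\tau(E_a)>0$.

Apply (8) to the pairs $(E,E_a)$ and $(E_a,E)$. This gives $h(E_a)=h$ and $\beta(E_a)=h\,\tau(E_a)$. Hence $T_aT_a^*\eta_a=h^2P_{\operatorname{ran}T_a}\eta_a$, and pairing with $w_a$ gives

$$\langle T_a^*\eta_a,T_a^*w_a\rangle=h^2\tau\sqrt{1-a}.\tag{9}$$

We now compute the left side directly, using $T_a^*z=P_{E_a}V^*z$ for $z\perp E_a$. The components in $E$ are

$$P_EV^*\eta_a=(1-a)\tau h\,g,\qquad P_EV^*w_a=\sqrt{1-a}\,h\,g .$$

Put $\kappa=\langle\eta_E,Vw\rangle$ and $\delta=\langle w,Vw\rangle$. Since $\langle e,Ve\rangle=0$, the components along $s$ are

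$$\langle\eta_a,Vs\rangle=\sqrt a\,(\kappa-a\tau\delta),\qquad\langle w_a,Vs\rangle=\sqrt{a(1-a)}\,\delta .$$

Substituting into (9) and simplifying, we obtain

$$\delta\kappa-\tau h^2=a\,\tau\delta^2\qquad\text{for all }a\in(0,1).$$

The left side does not depend on $a$, so $\delta=0$. Then $\tau h^2=0$, a contradiction. This proves Lemma 2 and completes the proof of Theorem 1. ∎

## 5 Proof of Theorem 2 via a quartic limit

We encode cuts in a quartic function and then obtain that function as a scaled LQR cost. In this section, matrix norms are Frobenius norms, and sign vectors are identified with diagonal matrices.

Let $\varepsilon=N^{-30}$ and $D=\mathrm{diag}(d_i)$, where $d_i=1+i/N^3$. Put $\Gamma_{ij}=\varepsilon|d_i-d_j|$ if $ij$ is an edge, and $\Gamma_{ij}=0$ otherwise. For $\Theta\in\mathbb R^{N\times N}$, define

$$\Phi(\Theta)=\tfrac12\|\Theta^{\mathsf T}\Theta-D^2\|^2+\tfrac12\|\Theta\Theta^{\mathsf T}-D^2\|^2-2\langle\Gamma,\Theta\rangle .$$

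Note that $N\le\Phi(0)\le16N$. Let $\mathcal B_S$ be the closed ball of radius $N^{-10}$ around $SD$.

**Lemma 3.** *For large $N$, we have $\Phi\ge\varepsilon^2$ outside the interiors of the balls $\mathcal B_S$, and $\Phi\le1$ on them. Moreover,*

$$\Big|\min_{\mathcal B_S}\Phi+2\varepsilon^2\,\mathrm{cut}(S)\Big|\le\varepsilon^2/4 .$$

The proof is in Appendix B.

**The instance.** Assumption 2 is an open condition on $b$, so we take $b$ rational. It says that the vectors $(m_k,m_{k+1},m_{k+2})$ span $\mathbb R^3$. With $c=m_1$, we can thus choose $\eta=\sum_{k=0}^\nu p_k(L^*)^ke$ such that

$$\langle\eta,e\rangle=0,\qquad\langle\eta,Le\rangle=1,\qquad\langle\eta,L^2e\rangle=2c.\tag{10}$$

Then $h=\|Le-ce\|$ is positive. The constants $\nu$, $p_k$ and $h$ depend only on the time model.

Let $\rho>0$ be small. The states $s,y,\xi_1,\dots,\xi_\nu$ and the inputs $u,v$ all have dimension $N$. With $\xi_0=u$, they satisfy

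$$s=e\,s(0),\qquad y=e\,y(0)+Lv,\qquad\xi_k=e\,\xi_k(0)+L\xi_{k-1}.$$

The initial covariances of $s$, $y$ and $\xi$ are $I$, $W_y=I-\rho^2h^2D^2$ and $\rho^{-6}I$, with no correlations. With $\Lambda=I+\rho^2h^2D^2/2$, the stage cost is

$$|u|^2+|v|^2-2s^{\mathsf T}\Lambda\sum_{k=0}^\nu p_k\xi_k-2\rho^3h^2v^{\mathsf T}\Gamma s.$$

Denote the total cost by $\hat J$.

**The expansion.** Write the feedback as

$$\begin{bmatrix}u\\v\end{bmatrix}=\begin{bmatrix}F&C\\G&\Delta\end{bmatrix}\begin{bmatrix}s\\y\end{bmatrix}+K_\xi\,\xi,$$

and introduce coordinates $(\Theta,Z)$ by

$$G=\rho\Theta,\quad C=\rho\Theta^{\mathsf T}+\rho^2Z_1,\quad\Delta=\rho^2Z_2,\quad F=\rho^2(Z_3-c\,\Theta^{\mathsf T}\Theta),\quad K_\xi=\rho^5Z_4.$$

Let $X_\xi\succ0$ be the Gram matrix of the free response of $\xi$ under identity covariance. Its distinct eigenvalues do not depend on $N$. Put

$$|Z|^2=\|Z_1\|^2+\|Z_2\|^2+\|Z_3\|^2+\|Z_4X_\xi^{1/2}\|^2,\qquad\mathcal R=\{\|\Theta\|\le N,\ |Z|\le N\}.$$

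In the rest of this section, $O(\cdot)$ is uniform on $\mathcal R$ and hides factors polynomial in $N$. The open loop is triangular of fixed depth and $K=O(\rho)$. For $\rho$ below a fixed inverse power of $N$, a Neumann series shows that $\mathcal R\subset\mathcal K$ and justifies the expansions below.

The channels excited by $\xi(0)$ have $s=0$, and they contribute $\rho^4\|Z_4X_\xi^{1/2}\|^2+O(\rho^5)$. In the other channels, setting $K_\xi=0$ changes the cost by $O(\rho^5)$. With the matrix-valued signal $\varphi=\sum_k\Delta^kL^ke$, these channels then contribute

$$\|C\varphi W_y^{1/2}\|^2+\|\Delta\varphi W_y^{1/2}\|^2+\|\varphi G\|^2+\|Fe+C(L\varphi)G\|^2-2\big\langle\Lambda,C\langle L\varphi,\eta\rangle G\big\rangle-2\rho^3h^2\big\langle\Gamma,\langle\varphi,e\rangle G\big\rangle .$$

Here the pairings with $\eta$ and $e$ are entrywise. Put $\chi=\langle\Theta\Theta^{\mathsf T},Z_2\rangle$. Using (10), the six terms are, up to $O(\rho^5)$,

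$$\begin{aligned}
&\|C\|^2-\rho^4h^2\langle D^2,\Theta\Theta^{\mathsf T}\rangle+2c\rho^4\chi, &&\rho^4\|Z_2\|^2,\\
&\|G\|^2+2c\rho^4\chi, &&\rho^4\|Z_3\|^2+\rho^4h^2\|\Theta^{\mathsf T}\Theta\|^2,\\
&-2\operatorname{Tr}(CG)-\rho^4h^2\langle D^2,\Theta^{\mathsf T}\Theta\rangle-4c\rho^4\chi,\qquad &&-2\rho^4h^2\langle\Gamma,\Theta\rangle .
\end{aligned}$$

The terms in $\chi$ cancel, and $\|C\|^2+\|G\|^2-2\operatorname{Tr}(CG)=\rho^4\|Z_1\|^2$.

Now round $h^2$ and the $p_k$ in the data to rationals within $\rho^5$, and apply Lemma A.1 with $q=\rho^{11}$. Apart from a known constant $J_1$, each step changes the cost by $O(\rho^5)$. With $J_0=J_1-\rho^4h^2\Phi(0)$, we obtain an instance with

$$\rho^{-4}(J-J_0)=h^2\Phi(\Theta)+|Z|^2+O(\rho)\quad\text{on }\mathcal R.\tag{11}$$

Fix $\rho$ as an inverse power of $N$ for which the error in (11) is at most $h^2\varepsilon^2/4$. Set $\gamma=2\rho^4h^2\varepsilon^2$.

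**The local minima.** Let $K_S$ minimize $J$ over $\{\Theta\in\mathcal B_S,\ |Z|\le N\}$. By Lemma 3, the left side of (11) is at most $h^2\varepsilon^2/2$ at $K_S$. It is at least $3h^2\varepsilon^2/4$ on the boundary of each such set, and on the part of $\mathcal R$ outside their union. Hence each $K_S$ is a local minimum, and $\min_{\mathcal R}J=\min_SJ(K_S)$. The estimate in statement 1 follows from (11) and Lemma 3.

**The reachable set.** Let $K_0$ have $Z_3=I$ and all other coordinates zero. The main term of (11) equals $h^2\Phi(0)+N$ there. On $\partial\mathcal R$ it is at least a constant times $N^2$. Thus $\mathcal D(K_0)\subset\mathcal R$ for large $N$.

To reach $K_S$ from $K_0$, follow three segments.

1. Move $Z_3$ to zero. Along this segment the signals are affine in $Z_3$, so $J$ is convex. It is smaller at the end than at the start.
2. Move $\Theta$ from $0$ to $SD$ with $Z=0$. Here $\Phi(aSD)=(1-a^2)^2\Phi(0)\le\Phi(0)$ for $a\in[0,1]$.
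3. Move straight to $K_S$ in the coordinates $(\Theta,Z)$. Here $\Phi\le1$, and $|Z|^2\le h^2\varepsilon^2/2$ by (11) and the minimality of $K_S$.

The cost never exceeds $J(K_0)$ on this path. This proves statements 1 and 2.

**Hardness.** The data have polynomially bounded numerators and denominators. Knowing $J^\downarrow(K_0)-J_0$ within $\gamma/8$ determines the size of a maximum cut, which is NP-hard to compute [16]. Besides the graph, the reduction uses only $O(\log N)$ bits of the fixed constants $h^2$ and $p_k$. A polynomial-time algorithm would therefore give $\mathrm{NP}\subseteq\mathrm P/\log$, which implies P = NP [17]. ∎

## 6 Conclusion

Among all time models of the form (2), gradient dominance for every plant is equivalent to a Lyapunov equation for the state covariance. The structure that Watanabe and Zheng found in both continuous and discrete time is thus necessary as well as sufficient.

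Two questions remain open. Theorem 2 concerns the best cost reachable by descent, and we have not proved hardness of $J^\star$ itself. We also do not know whether Assumption 2 can be replaced by the failure of (3).

## Appendix

### A Reduction to positive definite weights

**Lemma A.1.** *Suppose a block $s$ of the state evolves independently of the inputs and the other states. Let $\hat J$ have stage cost $|u|^2+2s^{\mathsf T}(C_1x+C_2u)$, where $u$ collects all inputs. For every $q>0$, the function $\hat J(K)+q\operatorname{Tr}X_K$ is an LQR cost with $Q\succ0$ and $R=I$, up to a constant and a translation of $K$. The closed-loop matrices are unchanged.*

*Proof.* Add $q|x|^2+\lambda|s|^2$ to the stage cost, with $\lambda=\|C_2\|_F^2+2\|C_1\|_F^2/q$. The second term contributes a constant. The resulting stage cost is $x^{\mathsf T}Qx+|u-K_1x|^2$, where $K_1x=-C_2^{\mathsf T}s$ and $Q\succeq qI/2$. Replace $A_j$ by $A_j+B_jK_1$ and $K$ by $K-K_1$. ∎

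### B Proof of Lemma 3

Let $\Phi_0$ be $\Phi$ without its linear term. Put $E_1=\Theta^{\mathsf T}\Theta-D^2$ and $E_2=\Theta\Theta^{\mathsf T}-D^2$. All implied constants in this appendix are absolute.

**Outside the balls.** Suppose $\Phi_0(\Theta)=\delta^2\le1$. Then $\Theta$ has operator norm at most $3$, and

$$\|\Theta D^2-D^2\Theta\|=\|E_2\Theta-\Theta E_1\|\le6\delta .$$

Since $|d_i^2-d_j^2|\ge2N^{-3}$ for $i\ne j$, the off-diagonal part of $\Theta$ has norm at most $3N^3\delta$. On the diagonal,

$$\big||\Theta_{ii}|-d_i\big|\le|\Theta_{ii}^2-d_i^2|\le|(E_1)_{ii}|+3\Big(\sum_{j\ne i}\Theta_{ji}^2\Big)^{1/2}.$$

Thus $\|\Theta-SD\|\le14N^3\delta$ for some $S$. It follows that $\Phi_0\ge N^{-26}/196$ outside the interiors of the balls.

For every $\Theta$, we have $\|\Theta\|^2\le4N+\sqrt{2N\Phi_0}$, so $\|\Theta\|\le3N(1+\Phi_0)$. Also $\|\Gamma\|\le\varepsilon$. Hence

$$\Phi\ge(1-6N\varepsilon)\Phi_0-6N\varepsilon ,$$

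which exceeds $\varepsilon^2$ outside the interiors of the balls for large $N$.

**Inside a ball.** Write $\Theta=SD+U$. The part of $\Phi_0$ that is quadratic in $U$ is

$$\Phi_S(U)=4\sum_id_i^2U_{ii}^2+\sum_{i<j}\Big[(d_i^2+d_j^2)(U_{ij}^2+U_{ji}^2)+4S_iS_jd_id_jU_{ij}U_{ji}\Big].$$

Its eigenvalues $4d_i^2$ and $(d_i\pm d_j)^2$ lie in $[N^{-6},16]$. By the triangle inequality, on $\mathcal B_S$,

$$\big|\sqrt{\Phi_0}-\sqrt{\Phi_S}\big|\le\|U\|^2\le N^{-7}\sqrt{\Phi_S}.$$

So $\Phi_0=(1+O(N^{-7}))\Phi_S$ there, and in particular $\Phi\le1$.

Since $\Gamma$ is symmetric with zero diagonal, $\langle\Gamma,\Theta\rangle=\langle\Gamma,U\rangle$ and

$$\min_U\big(\Phi_S(U)-2\langle\Gamma,U\rangle\big)=-2\varepsilon^2\sum_{\text{edges }ij}\frac{(d_i-d_j)^2}{(d_i+S_iS_jd_j)^2}.$$

The minimizer has norm at most $N^6\varepsilon$, so it lies in the ball. Each cut edge contributes $1$ to the sum, and each other edge contributes at most $N^{-4}$. Therefore

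$$\min_{\mathcal B_S}\Phi=-2\varepsilon^2\big(\mathrm{cut}(S)+O(N^{-2})\big),$$

which proves the lemma. ∎
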